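# Nonlinear Reverse-Complement Equivariant Layers: All Pointwise Blocks and the Maps They Generate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallet and Vert characterized the linear layers, and the type-preserving pointwise nonlinearities, that are equivariant to translation and reverse complementation (RC) of DNA sequences. They left open the nonlinear layers that change the type or are not pointwise. We treat both. First, we classify pointwise nonlinearities between two arbitrary linear actions, in any dimension and with no regularity assumption. For DNA this gives seven elementary blocks, three of which live on half-integer positions. Second, we determine exactly which continuous equivariant maps, pointwise or not, can be approximated by the Irrep architecture of Mallet and Vert. It has two obstructions: even and odd channels decouple on signals of period 2, and an additional symmetry appears on signals of period 4. Every map that respects both is approximated with two hidden layers, and this depth is optimal. We obtain similar characterizations with type-changing and half-integer blocks. On one-hot encoded DNA, the Irrep architecture misses exactly eight dimensions per output channel, and half-integer channels recover all of them.

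## 1 Introduction

An equivariant neural network is usually assembled from equivariant convolutions and pointwise activations [2, 3]. This raises two questions: which building blocks exist, and which equivariant maps can be obtained by composing them?

For DNA, the symmetries are translations and the reverse complement, which exchanges the two strands. Shrikumar et al. [17] enforced them with pairs of channels that RC swaps. Mallet and Vert [11] described all equivariant convolutions [11, Theorem 2]. They also described the equivariant pointwise activations, under the assumptions that a single continuous function with one-sided derivatives at 0 is used on every channel, and that input and output carry the same induced representation [11, Theorem 3]. This led them to the *Irrep* architecture, in which each channel is either even or odd under RC. Their conclusion asks for a characterization of the nonlinear layers that are not pointwise or that change the layer type.

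The strongest classification of pointwise activations that we know of is due to Pacini et al. [13], who extend Wood and Shawe-Taylor [18]. It covers one continuous activation commuting with one finite-dimensional representation of an arbitrary group. Godfrey et al. [6] compute the pairs of matrices intertwined by one continuous activation, also in finite dimension. Nonlinear maps between irreducible representations of finite groups are studied in [5, 16], with activations applied in permutation representations.

As for composition, hidden regular representations are known to give universal approximation [15, 19]. For finite groups and hidden permutation representations, Pacini et al. [14] show that sufficiently deep networks approximate all maps compatible with their entry-wise separation relation. The Irrep architecture is outside these results, since its group is infinite and its odd channels are not permutation representations. Moreover, such results leave the separation relation itself to be computed. Networks with signed permutation representations are constructed in [1], and unintended symmetries of equivariant models are discussed in [7].

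In this paper we remove the assumptions of [11, Theorem 3], and we extend the description of equivariant layers from linear maps to continuous maps. Theorem 1 classifies pointwise nonlinearities with a different function on each coordinate, different input and output actions, and no assumption of continuity or finite dimension. Our main result, Theorem 3, identifies the closure of the Irrep architecture and the depth at which it is reached. Theorem 4 identifies the closure when the new blocks are added. All proofs are in the Appendix.

## 2 Methods

### 2.1 Group action and equivariant convolutions

By [11, Theorem 1], after a change of basis a feature space $F$ consists of signals $x=(u,v)$, with $u:\mathbb Z\to\mathbb R^a$ and $v:\mathbb Z\to\mathbb R^b$. The group $G=\mathbb Z\rtimes\mathbb Z_2$ is generated by

$$(\tau x)(k)=x(k+1),\qquad (rx)(k)=\big(u(-k),-v(-k)\big).$$

We call the channels of $u$ *even* and those of $v$ *odd*. For one-hot encoded DNA, we take $u=(\mathtt A+\mathtt T,\ \mathtt C+\mathtt G)$ and $v=(\mathtt A-\mathtt T,\ \mathtt C-\mathtt G)$.

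By [11, Theorem 2], a convolution is equivariant exactly when it connects channels of the same parity by combinations of the operators $\tau^k+\tau^{-k}$, and channels of opposite parity by combinations of the operators $\tau^k-\tau^{-k}$. Our convolutions have finitely supported kernels and may add a bias to even channels.

### 2.2 Equivariant pointwise layers

Let $I$ be any set. Let $F,F'\subset\mathbb R^I$ be linear subspaces, with $F$ containing the finitely supported functions. Given functions $\theta_i:\mathbb R\to\mathbb R$, set $\Theta(f)(i)=\theta_i(f(i))$, and assume that $\Theta(F)\subset F'$. Write $\tilde\theta_i=\theta_i-\theta_i(0)$ and $\tilde\Theta=\Theta-\Theta(0)$.

We assume that no $\tilde\theta_i$ is additive. For a measurable function, this just says that $\theta_i$ is not affine.

**Theorem 1.** *Let $T$ and $S$ be linear bijections of $F$ and $F'$ respectively, not necessarily continuous. Then $\Theta T=S\Theta$ if and only if $S\Theta(0)=\Theta(0)$ and there exist a bijection $\sigma$ of $I$ and nonzero scalars $\lambda_i,\mu_i$ such that*

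$$(Tf)(i)=\lambda_i f(\sigma i),\qquad (Sf')(i)=\mu_i f'(\sigma i),\qquad \tilde\theta_i(\lambda_i\xi)=\mu_i\tilde\theta_{\sigma i}(\xi)\tag{1}$$

*for all $i\in I$, $f\in F$, $f'\in\operatorname{span}\tilde\Theta(F)$ and $\xi\in\mathbb R$.*

Applied to each group element, Theorem 1 characterizes equivariance for any group and any two linear actions. For finite $I$, $S=T$ and a single activation $\theta$, it says that $T$ is a monomial matrix and that $\theta(\lambda\xi)=\lambda\theta(\xi)$ for each nonzero entry $\lambda$ of $T$. The non-affine cases of [11, Theorem 3] and [13, Theorem 1] are the solutions of this equation in their respective regularity classes.

Since $I$ may be infinite, we no longer need to assume that RC acts by an induced representation. We can instead derive the actions that are compatible with a nonlinearity.

**Corollary 2.** *Let translations act by shifts on $(\mathbb R^D)^{\mathbb Z}$. Let RC act on the input and output by arbitrary linear involutions $R,R'$ that conjugate $\tau$ to $\tau^{-1}$. Let $\Theta$ apply to channel $c$ a non-additive function $\theta_c$ with $\theta_c(0)=0$. Then $\Theta$ is equivariant if and only if, after shifting and rescaling channels, it is a direct sum of the following blocks, where $R'$ is described on the span of the range of $\Theta$.*

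1. *A regular pair: two channels with the same activation, which $R$ and $R'$ reverse and swap.*
2. *One channel indexed by $\mathbb Z$ or by $\frac12+\mathbb Z$, with $Rf(k)=\lambda f(-k)$ and $R'f(k)=\mu f(-k)$, of one of three kinds:*
   - *even: $\lambda=\mu=1$, and the activation is arbitrary;*
   - *odd: $\lambda=\mu=-1$, and the activation is an odd function;*
   - *type-changing: $\lambda=-1$, $\mu=1$, and the activation is an even function.*

There are therefore seven blocks. The four on $\mathbb Z$ appear in [11], the type-changing one as an example. The three on $\frac12+\mathbb Z$ attach features to the bonds between nucleotides. Their symmetry is the half-sample symmetry of signal processing [12].

A half-integer channel is not isomorphic to any feature space of [11]. Indeed, in those spaces $r$ has the same trace on constant signals and on alternating signals, whereas here the two traces are $\lambda$ and $-\lambda$. Integer and half-integer channels are connected by the operators $\tau^k\pm\tau^{-k}$ with $k\in\frac12+\mathbb Z$, that is, by filters of even length.

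### 2.3 Equivariant layers that are not pointwise

We now consider arbitrary continuous equivariant maps, such as gates, products of channels, or attention over a window. Let $K\subset F$ be a $G$-invariant set that is compact in the product topology. Examples are the set of all DNA sequences and the set of all signals bounded by a given constant. Let

$$\Psi=(\Psi_+,\Psi_-):K\to F'$$

be a continuous equivariant map to another feature space, split into its even and odd channels. Approximation is always uniform over $K$ and over positions.

An *Irrep network* alternates equivariant convolutions with layers of even and odd blocks on $\mathbb Z$, and ends with a convolution. The number of channels is unrestricted. The activation $\theta_+$ of even channels is continuous and not affine. The activation $\theta_-$ of odd channels is continuous, odd and nonlinear, with a nonzero derivative at 0. The choice made in [11] is ReLU and tanh.

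Let $P_n=\{x:\tau^nx=x\}$, and define an involution of $P_{2n}$ by

$$J_n(u,v)=(u,-\tau^n v).$$

**Theorem 3.** *The map $\Psi$ is a limit of Irrep networks if and only if the following conditions hold with $n=2$.*

- **(E$_n$)** *If $x,y\in K\cap P_n$ have the same even channels, then $\Psi_+(x)=\Psi_+(y)$.*
- **(O$_n$)** *If $x,y\in K\cap P_n$ have the same odd channels, then $\Psi_-(x)=\Psi_-(y)$.*
- **(J$_n$)** *If $x$ and $J_nx$ belong to $K\cap P_{2n}$, then $\Psi(J_nx)=J_n\Psi(x)$.*

*With ReLU and tanh, two hidden layers suffice, and the second and third convolutions can have width 3. One hidden layer does not suffice in general, whatever its activations.*

The conditions are necessary for all activations allowed in even and odd blocks, at every depth and width. The first two say that even and odd channels cannot communicate on signals of period 2. For instance, the gate $(u,v)\mapsto uv$ is not approximable on the signals bounded by 1. The third condition is a symmetry outside $G$, which shifts the odd channels and leaves the even channels in place.

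The substance of the theorem is that nothing else goes wrong. Palindromes, longer periods and aperiodic signals cause no obstruction. In particular, if $K$ does not meet $P_4$, then every continuous equivariant map is approximable.

### 2.4 Adding the other blocks

For type-changing blocks, we fix any nonconstant, continuous, even activation $\eta$.

**Theorem 4.** *Let $n=2$ if hidden channels are indexed by $\mathbb Z$, and $n=1$ if both $\mathbb Z$ and $\frac12+\mathbb Z$ are allowed.*

1. *With even and odd blocks, $\Psi$ is approximable if and only if it satisfies* (E$_n$), (O$_n$) *and* (J$_n$).
2. *With even, odd and type-changing blocks, $\Psi$ is approximable if and only if it satisfies* (O$_n$) *and maps every fixed point of $J_n$ in $K\cap P_{2n}$ to a fixed point of $J_n$.*
3. *With regular pairs and activation $\theta_+$, every $\Psi$ is approximable.*

*When $\theta_+$ and $\theta_-$ are ReLU and tanh, two hidden layers suffice in each case.*

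The third statement is the classical symmetrization argument [15, 19], included for comparison. By the second, the six one-channel blocks taken together still impose (O$_1$). Among the seven blocks, the regular pair is therefore both necessary and sufficient for universality on general real-valued signals.

## 3 Consequences for DNA sequences

DNA is more favorable, because its odd channels determine the sequence. A *local rule* is an equivariant map on $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}^{\mathbb Z}$ whose value at a position depends on a finite window around it.

**Corollary 5.** *Use ReLU and tanh. In the vector space of local rules with one output channel, the rules that are computed exactly by a network form a subspace of the following codimension.*

| Architecture | Even output | Odd output |
|---|---|---|
| Irrep, one-hot nucleotides | 8 | 8 |
| The same, with type-changing blocks on $\mathbb Z$ | 0 | 4 |
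| Even and odd blocks on $\mathbb Z$ and $\frac12+\mathbb Z$, one-hot nucleotides | 0 | 0 |
| Irrep, one-hot centered 3-mers | 0 | 0 |

*Three hidden layers suffice. Rules outside these subspaces cannot be approximated.*

The missing dimensions concern short tandem repeats. Every even channel of an Irrep network on nucleotides takes the same values on $\cdots\mathtt{ACAC}\cdots$ and $\cdots\mathtt{AGAG}\cdots$. Hence the indicator of the motif $\mathtt{ACA}/\mathtt{TGT}$ cannot be approximated with error below $1/2$. Similarly, (J$_2$) forces every even channel to take the same value at the $\mathtt C$ and at the $\mathtt G$ of $\cdots\mathtt{ACAGACAG}\cdots$. These identities also hold inside a finite repeat, wherever it covers the receptive field.

Mallet and Vert found that 3-mer inputs performed best on their binary tasks. Corollary 5 shows that this encoding strictly enlarges the Irrep function class, though we do not claim that this explains their measurements.

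## 4 Conclusion

We classified pointwise nonlinearities without assuming regularity, finite dimension or a preserved type. We then characterized the continuous maps generated by the Irrep architecture and by its extensions with type-changing and half-integer blocks. All obstructions lie on signals of period dividing 4. Our results give no approximation rates, and we have not measured the effect of half-integer channels on trained models.

## A Appendix

### A.1 Proof of Theorem 1 and Corollary 2

We use the classical idea that bijections preserving disjoint supports are weighted composition operators [8, 9]. The version we need has a direct proof.

*Proof of Theorem 1.* Sufficiency follows by substitution. Conversely, evaluating $\Theta T=S\Theta$ at 0 gives $S\Theta(0)=\Theta(0)$, and hence $\tilde\Theta T=S\tilde\Theta$.

If $f,g\in F$ have disjoint supports, then $\tilde\Theta(\xi f+\zeta g)=\tilde\Theta(\xi f)+\tilde\Theta(\zeta g)$ for all $\xi,\zeta\in\mathbb R$. Applying $S$ gives

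$$\tilde\Theta(\xi Tf+\zeta Tg)=\tilde\Theta(\xi Tf)+\tilde\Theta(\zeta Tg).$$

If $Tf$ and $Tg$ were both nonzero at $i$, then $\tilde\theta_i$ would be additive. So $T$ preserves disjointness. So does $T^{-1}$, since $\tilde\Theta T^{-1}=S^{-1}\tilde\Theta$.

Let $\delta_j$ be the indicator of $j$. If $(T\delta_j)(i)\ne0$, then $T^{-1}\delta_i$ is not disjoint from $\delta_j$, so it is nonzero at $j$. The functions $T^{-1}\delta_i$ are pairwise disjoint, so this happens for only one $i$. Applying the same argument to $T^{-1}$, we obtain a bijection $\sigma$ with $T\delta_{\sigma i}=\lambda_i\delta_i$ and $\lambda_i\neq0$. For any $f\in F$, the function $f-f(\sigma i)\delta_{\sigma i}$ is disjoint from $\delta_{\sigma i}$, so its image under $T$ vanishes at $i$. This is the first identity in (1).

Since $\tilde\theta_{\sigma i}\ne0$, we have $\delta_{\sigma i}\in F'$. Evaluating $\tilde\Theta T=S\tilde\Theta$ at $\xi\delta_{\sigma i}$ gives

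$$\tilde\theta_i(\lambda_i\xi)\,\delta_i=\tilde\theta_{\sigma i}(\xi)\,S\delta_{\sigma i}.$$

Thus $S\delta_{\sigma i}=\mu_i\delta_i$ with $\mu_i\ne0$, and the third identity holds. Finally,

$$(S\tilde\Theta f)(i)=\tilde\theta_i\big(\lambda_if(\sigma i)\big)=\mu_i(\tilde\Theta f)(\sigma i),$$

which gives the second identity by linearity. □

*Proof of Corollary 2.* Each listed block is equivariant. Conversely, apply Theorem 1 with $I=\mathbb Z\times\{1,\dots,D\}$. The relation $R\tau=\tau^{-1}R$ shows that $\sigma(k,c)=(m_c-k,\bar c)$ for some integer $m_c$ and channel $\bar c$, and that $\lambda$ depends only on $c$. By (1), so does $\mu$. The relation $R^2=\mathrm{id}$ shows that $c\mapsto\bar c$ is an involution, that $m_{\bar c}=m_c$, and that $\lambda_c\lambda_{\bar c}=1$.

If $\bar c\ne c$, shift channel $\bar c$ by $m_c$, multiply its input by $\lambda_c$, and multiply its output by $\mu_c$. Its activation becomes $\mu_c\theta_{\bar c}(\cdot/\lambda_c)=\theta_c$, and we obtain a regular pair.

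If $\bar c=c$, relabel position $k$ as $k-m_c/2$. We have $\lambda_c=\pm1$ and $\theta_c(\lambda_c\xi)=\mu_c\theta_c(\xi)$ with $\theta_c\neq0$. This leaves exactly the three listed kinds. □

### A.2 Proof of Theorem 3

Call a function $f$ of a signal *even* or *odd* if $f\circ r=f$ or $f\circ r=-f$. An equivariant map is determined by the values of its channels at position 0, and these are even or odd functions. It therefore suffices to approximate one such function at a time.

As in [14], we pass from separation to approximation through the Stone–Weierstrass theorem. The main work is to find which signals can be separated. We start with four lemmas. The first adapts the smoothing argument of [4] to networks without biases.

**Lemma 6.** *Let $Q\subset\mathbb R^m$ be a closed ball centered at 0. Fully connected networks with activation $\theta_+$ are dense in $C(Q)$. Bias-free networks with activation $\theta_-$ are dense in the continuous functions satisfying $h(-z)=-h(z)$. In both cases, one hidden layer approximates the identity, so depth can be increased at will. For ReLU and tanh, one hidden layer suffices for density.*

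*Proof.* If $\theta_+$ is not a polynomial, networks with one hidden layer are dense [10]. Otherwise, finite differences of $\theta_+$ give $\xi$ and $\xi^2$ with one hidden layer, and composition gives all polynomials.

For $\theta_-$, the functions $\theta_-(\epsilon\xi)/(\epsilon\theta_-'(0))$ approximate the identity. The closure $V$ of the bias-free networks is therefore a linear space that contains the linear forms and is stable under composition with $\theta_-$. By taking Riemann sums, it is also stable under

$$\omega(\xi)=\int\theta_-(c\xi)\psi(c)\,dc,\qquad\psi\in C_c^\infty(0,\infty).$$

Choose $\psi$ of integral 1 and concentrated so close to 1 that $\omega$ is nonlinear. For $\xi\ne0$, a change of variables gives

$$\omega'(\xi)=-\int\frac{\theta_-(c\xi)}{\xi}\,\big(c\psi(c)\big)'\,dc .$$

This has a limit at 0. So $\omega$ is $C^1$, and $\omega'$ is even and nonconstant. For $f,g\in V$, differentiating $\omega(f+\epsilon g)$ at $\epsilon=0$ shows that $\omega'(f)g\in V$.

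The closed unital algebra $M=\{\varphi\in C(Q):\varphi V\subset V\}$ thus contains $\omega'(cf)$ for all $c\in\mathbb R$ and $f\in V$. The functions $\xi\mapsto\omega'(c\xi)$ separate the points of $[0,\infty)$. Otherwise we would have $\omega'(\xi)=\omega'(q\xi)$ for some $0\le q<1$ and all $\xi$, and iterating would make $\omega'$ constant. By Stone–Weierstrass, $f^2\in M$. Hence $z_iz_j\in M$, so $V$ contains all monomials of odd degree, and density follows.

For tanh, all Taylor coefficients of odd order are nonzero. Differentiating $\tanh(w\cdot z)$ in $w$ at 0 then gives all monomials of odd degree as limits of networks with one hidden layer. □

Let $r_k=\tau^{-k}r\tau^k$ be the RC operation centered at $k$, and set

$$e_k(x)=\tfrac12\tau^k(x+r_kx),\qquad o_k(x)=\tfrac12\tau^k(x-r_kx).$$

These maps are linear, and

$$e_{-k}(x)=e_k(rx),\qquad o_{-k}(x)=-o_k(rx).\tag{2}$$

A fixed coordinate of $e_k(x)$, viewed as a function of $k$, is an even channel of a convolution of $x$. A fixed coordinate of $o_k(x)$ is an odd channel.

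Below, $g$ and $h$ range over continuous functions of finitely many coordinates of a signal, with $h(-z)=-h(z)$. Consider the families

$$\begin{aligned}
\mathcal L_+&:\quad g(e_0),\quad g(e_1)+g(e_{-1}),\quad h(o_1)-h(o_{-1}),\\
\mathcal L_-&:\quad h(o_0),\quad g(e_1)-g(e_{-1}),\quad h(o_1)+h(o_{-1}).
\end{aligned}$$

By (2), they consist of even and odd functions respectively. Write $x\sim_\pm y$ if all functions in $\mathcal L_\pm$ agree at $x$ and $y$.

A *stage* is a convolution followed by two fully connected networks of equal depth, applied at each position: one on the even channels, and a bias-free one on the odd channels. For ReLU and tanh, we take these networks to have one hidden layer.

Let $\mathcal H(K)$ be the closed span in $C(K)$ of the functions $\phi\circ\tau^k$ with $|k|\le1$. Here $\phi$ is the value at position 0 of a channel computed by two stages, the second of which has a convolution of width 3.

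**Lemma 7.** *Suppose that $f\in C(K)$ is constant on $\sim_+$-classes, or is odd and constant on $\sim_-$-classes. Then $f\circ\tau^k\in\mathcal H(K)$ for $|k|\le1$. Moreover, every even or odd element of $\mathcal H(K)$ is approximated by two stages followed by an equivariant convolution of width 3.*

*Proof.* By Stone–Weierstrass, $f$ is a limit of polynomials in elements of $\mathcal L_+$, or of $\mathcal L_-$. In the second case, antisymmetrizing under $r$ leaves only monomials of odd degree. By Lemma 6, the first stage approximates the finitely many channels $g(e_k)$ and $h(o_k)$ involved. The second convolution forms the elements of $\mathcal L_\pm$, and the rest of the second stage approximates the polynomial.

Now suppose that $f\circ r=\varepsilon f$, and that $\phi=\sum_j\phi_j\circ\tau^{k_j}$ approximates $f$, where $\phi_j\circ r=\varepsilon_j\phi_j$. Then

$$\tfrac12(\phi+\varepsilon\,\phi\circ r)=\tfrac12\sum_j\big(\phi_j\circ\tau^{k_j}+\varepsilon\varepsilon_j\,\phi_j\circ\tau^{-k_j}\big)$$

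approximates $f$ at least as well, and it is the value at 0 of an equivariant convolution. □

**Lemma 8.** *Let $z_1,\dots,z_4$ be signals.*

1. *If $g(z_1)+g(z_2)=g(z_3)+g(z_4)$ for all $g$, then $z_1\in\{z_3,z_4\}$.*
2. *If $\sum_ih(z_i)=0$ for all $h$, then $-z_1\in\{z_2,z_3,z_4\}$.*

*Proof.* On a finite set of signals, $g$ can take arbitrary values, which gives the first claim. Likewise, $h$ can take arbitrary values subject to $h(-z)=-h(z)$. So each nonzero $z$ occurs in the list as often as $-z$. As the list has four elements, 0 occurs an even number of times. This gives the second claim. □

Define the closed sets

$$Z_k=\{x: x+r_kx\in P_4\ \text{ or }\ x-r_kx\in P_4\}=\tau^{-k}Z_0 .$$

The set $Z_0$ is invariant under $r$. The next lemma shows that it contains all nontrivial failures of separation.

**Lemma 9.** *If $x\sim_+y$ with $y\notin\{x,rx\}$, or if $x\sim_-y$ with $y\ne x$, then $x,y\in Z_0$.*

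*Proof.* By symmetry it suffices to treat $x$. Since $r_0r_1=\tau^2$, we have, for any choice of the two signs,

$$r_0w=\pm w\ \text{ and }\ r_1w=\pm w\quad\Longrightarrow\quad w\in P_4.\tag{3}$$

Note also that $e_k(w)=0$ means $r_kw=-w$, and that $o_k(w)=0$ means $r_kw=w$.

*Suppose that $x\sim_+y$.* Then $e_0(x)=e_0(y)=e_0(ry)$. Lemma 8 and (2) give $e_1(x)\in\{e_1(y),e_1(ry)\}$. Replacing $y$ by $ry$ if needed, assume that $e_1(x)=e_1(y)$. The nonzero signal $p=x-y$ then satisfies $r_0p=r_1p=-p$. So $p\in P_4$ and $o_1(x)\ne o_1(y)$.

Applying Lemma 8 to the features $h(o_1)-h(o_{-1})$ leaves two possibilities.

- If $o_1(x)=-o_1(rx)$, then $x+rx$ is fixed by $r_0$ and $r_1$, so it lies in $P_4$.
- If $o_1(x)=o_1(ry)$, then $w=x-ry$ satisfies $r_0w=-w$ and $r_1w=w$. Hence $x-rx=w+p\in P_4$.

*Suppose that $x\sim_-y$.* The nonzero signal $p=x-y$ satisfies $r_0p=p$. Applying Lemma 8 to the features $g(e_1)-g(e_{-1})$ gives $e_1(x)\in\{e_1(rx),e_1(y)\}$. In the first case, $x-rx\in P_4$ by (3). In the second case, $r_1p=-p$, so $p\in P_4$ and $o_1(x)\ne o_1(y)$.

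The features $h(o_1)+h(o_{-1})$ then leave two possibilities.

- If $o_1(x)=o_1(rx)$, then $x-rx\in P_4$ by (3).
- If $o_1(x)=-o_1(ry)$, then $w=x+ry=x+rx-p$ is fixed by $r_1$ and $r_0$. Hence $x+rx=w+p\in P_4$. □

*Proof of Theorem 3.*

**Step 1: necessity.** Every layer preserves periods. On $P_2$, all operators $\tau^k-\tau^{-k}$ vanish. So even channels are computed from even channels only, and odd channels from odd channels only. This gives (E$_2$) and (O$_2$).

On $P_4$ we have

$$-\tau^2(\tau^k-\tau^{-k})=\tau^k-\tau^{-k}.\tag{4}$$

Indeed, both sides vanish for even $k$, and $\tau^{k+2}=\tau^{-k}$ for odd $k$. Hence every equivariant convolution commutes with $J_2$. So do the biases and activations, because $J_2$ fixes even channels and $\theta_-$ is odd. This gives (J$_2$). All three conditions pass to limits.

**Step 2: reduction to $P_4$.** Let $K_4=K\cap P_4$. We show that $\mathcal H(K)$ contains every $f\in C(K)$ that vanishes on $K_4$.

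If a continuous function vanishes on $K\cap Z_0$, then so do its even and odd parts. By Lemma 9, these parts satisfy the hypotheses of Lemma 7. After translation, it follows that $\mathcal H(K)$ contains every continuous function that vanishes on $K\cap Z_k$, for each $|k|\le1$.

Next, let $x\in K\cap Z_{-1}\cap Z_0\cap Z_1$. Modulo the invariant subspace $P_4$, we have $r_kx\equiv\pm x$ for $k=-1,0,1$. Two of the three signs agree, so $\tau^2x\equiv x$ or $\tau^4x\equiv x$. In either case $w=\tau^4x-x\in P_4$, and therefore $\tau^{4m}x=x+mw$ for all $m$. Since $K$ is compact and invariant, $w=0$. Thus $x\in K_4$.

Let $d_k$ be the distance to $Z_k$ in a metric for the product topology. Set

$$f_k=\frac{d_k}{d_{-1}+d_0+d_1}\,f$$

outside $K_4$, and $f_k=0$ on $K_4$. These functions are continuous because $|f_k|\le|f|$. They sum to $f$, and $f_k$ vanishes on $K\cap Z_k$. Hence $f\in\mathcal H(K)$.

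It follows that a general $f\in C(K)$ belongs to $\mathcal H(K)$ as soon as its restriction belongs to $\mathcal H(K_4)$. To see this, choose a finite combination $\phi$ of the spanning functions with $|f-\phi|\le\epsilon$ on $K_4$. Subtracting from $f-\phi$ its truncation to $[-\epsilon,\epsilon]$ leaves a function that vanishes on $K_4$. So $f$ is within $\epsilon$ of $\mathcal H(K)$.

**Step 3: separation on $P_4$.** On $P_4$, the involutions $r_0$ and $r_1$ commute. Write

$$x=\alpha+\beta+s+t,$$

where $(r_0,r_1)$ acts on the four components by the signs $(+,+)$, $(-,-)$, $(+,-)$ and $(-,+)$ respectively. Then $\alpha$ is the 2-periodic part of the even channels, $\beta$ is the 2-periodic part of the odd channels, and $P_2=\{s=t=0\}$. The map $J_2$ negates $\beta$ only, and $\tau^2$ negates $s$ and $t$. Moreover,

$$e_0=\alpha+s,\qquad o_0=\beta+t,\qquad e_{\pm1}=\tau(\alpha\pm t),\qquad o_{\pm1}=\tau(\beta\pm s).$$

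For $x,x'\in P_4$, Lemma 8 therefore gives

$$x\sim_+x'\ \Longrightarrow\ \alpha'=\alpha,\quad s'=s,\quad t'=\pm t,\quad (s=0\text{ or }\beta'=\pm\beta),\tag{5}$$

$$x\sim_-x'\ \Longrightarrow\ \beta'=\beta,\quad t'=t,\quad (t=0\text{ or }\alpha'=\alpha),\quad(\beta=0\text{ or }s'=\pm s).\tag{6}$$

Translation by one position exchanges the roles of $s$ and $t$.

**Step 4: approximation on $P_4$.** Assume the three conditions. By (J$_2$), the formula $\Psi(J_2x)=J_2\Psi(x)$ extends $\Psi$ continuously from $K_4$ to $K_4\cup J_2K_4$. The extension is equivariant because $J_2$ commutes with $G$. It adds no point of $P_2$, since $J_2=r$ there. We may thus assume that $K_4$ is invariant under all sign changes of $\beta$, $s$ and $t$.

Let $f$ be the value at 0 of a channel of $\Psi$.

- If $f$ is even, it is invariant under $r_0$ and $J_2$. So it is even in each of $\beta$ and $t$.
- If $f$ is odd, then $f\circ r_0=-f$ and $f\circ J_2=-f\circ\tau^2$. So it is odd in the pair $(\beta,t)$ and even in $s$.

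In both cases, each parity component of $f$ with respect to $(\beta,s,t)$ is odd in at most one of these variables.

On $K\cap P_2$, condition (E$_2$) or (O$_2$) makes $f$ a continuous function of $\alpha$, or a continuous odd function of $\beta$. Extend this function of $\alpha$ or $\beta$ by Tietze's theorem, antisymmetrizing in the second case. The extension lies in $\mathcal H(K_4)$ by (5), (6) and Lemma 7. After subtracting it, we may assume that $f$ vanishes when $s=t=0$. We may also assume that $f$ is a single parity component.

Write $f=f_s+f_t$, where

$$f_s=\frac{|s|^2}{|s|^2+|t|^2}\,f,\qquad f_t=\frac{|t|^2}{|s|^2+|t|^2}\,f,\tag{7}$$

both extended continuously by 0 on $P_2$. There are four cases.

- If $f$ is odd in $s$, it vanishes when $s=0$. By (5), it is constant on $\sim_+$-classes.
- If $f$ is odd in $t$, the same holds after translation by one position.
- If $f$ is even in all three variables, then $f_s$ is constant on $\sim_+$-classes by (5). So is $f_t$ after translation.
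- If $f$ is odd in $\beta$, then $f_t$ is odd under $r$ and vanishes when $\beta=0$ or $t=0$. By (6), it is constant on $\sim_-$-classes. The same holds for $f_s$ after translation.

In each case, Lemma 7 gives $f\in\mathcal H(K_4)$. Step 2 and the last part of Lemma 7 now prove sufficiency. For ReLU and tanh, the resulting network has two hidden layers, and its last two convolutions have width 3.

**Step 5: one hidden layer is not enough.** Take one odd input channel and $K=[-2,2]^{\mathbb Z}$. Adding a constant to $v$ does not change any even channel of the first hidden layer. Each odd channel of that layer changes sign with $v$. Hence every network $N$ with one hidden layer satisfies

$$N(z+1)+N(-z-1)=N(z-1)+N(-z+1).$$

Consider the even function

$$f(v)=v(1)\big(v(1)-v(5)\big)+v(-1)\big(v(-1)-v(-5)\big).$$

It vanishes on $P_4$, so the equivariant map it defines satisfies all three conditions. For $z=\delta_1$, replacing $N$ by $f$ makes the two sides of the identity equal to 4 and 0. Every network with one hidden layer therefore has error at least 1. □

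### A.3 Proof of Theorem 4

*Proof.* Statement 1 for $n=2$ is Theorem 3.

**Statement 2 for $n=2$.** On $P_2$, odd channels are still computed from odd channels only. On $P_4$, the fixed points of $J_2$ are the signals with $\tau^2v=-v$. By (4), every layer preserves this property. This proves necessity.

For sufficiency, allow type-changing blocks in the first stage. For every linear form $\ell$ in finitely many coordinates, we may then add

$$\eta(\ell o_0)\ \text{ to }\mathcal L_+,\qquad \eta(\ell o_1)-\eta(\ell o_{-1})\ \text{ to }\mathcal L_- .$$

Lemma 7, Step 2 and implications (5) and (6) remain valid.

The functions $\eta\circ\ell$ separate $z$ from $z'$ unless $z'=\pm z$. This is clear if $z$ and $z'$ are linearly independent. Otherwise, say $z'=qz$ with $z\ne0$ and $|q|<1$. A failure of separation would give $\eta(\xi)=\eta(q\xi)$ for all $\xi$, making $\eta$ constant.

Since $x=e_0(x)+o_0(x)$, the $\sim_+$-class of $x$ is now $\{x,rx\}$. So all even continuous functions are approximable. Moreover, $\mathcal H(K_4)$ contains all continuous functions that are invariant under $r_1$.

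It remains to treat, on $K_4$, the part of an odd channel value $f$ that changes sign under $r_1$. This part is $f'=\frac12(f+f\circ\tau^2)$, and it changes sign under both $r_0$ and $r_1$. By hypothesis, it vanishes when $\beta=0$ and depends only on $\beta$ on $P_2$. After subtracting an odd function of $\beta$ as in Step 4, we may assume that it also vanishes on $P_2$.

If $\beta\ne0$ and $s\ne0$, then $o_1\ne\pm o_{-1}$, so one of the new features in $\mathcal L_-$ is nonzero. That feature changes sign with $s$. Together with (6), this shows that a point with $\beta\ne0$ and $t\ne0$ is alone in its $\sim_-$-class within $P_4$. Split $f'$ as in (7). Then $f'_t$ satisfies the hypothesis of Lemma 7, and so does $f'_s$ after translation.

**Statements 1 and 2 for $n=1$.** For $k\in\frac12\mathbb Z$, the operator $\tau^k-\tau^{-k}$ vanishes on constant signals. On $P_2$ it satisfies

$$-\tau(\tau^k-\tau^{-k})=\tau^k-\tau^{-k}.$$

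Necessity follows as before.

For sufficiency, associate with $x\in K$ a signal $\hat x$ on $\frac12\mathbb Z$ as follows. Append an even marker channel equal to 1, and put 0 in all channels at the positions $\frac12+\mathbb Z$. Because of the marker,

$$\hat K=\{\hat x:x\in K\}\cup\{\tau^{1/2}\hat x:x\in K\}$$

is a disjoint union of two compact sets. It is invariant under $r$ and $\tau^{1/2}$. Let $\hat\Psi(\hat x)$ be $\Psi(x)$ extended by zeros, and set $\hat\Psi(\tau^{1/2}\hat x)=\tau^{1/2}\hat\Psi(\hat x)$. This map is continuous and equivariant.

Identify $\frac12\mathbb Z$ with $\mathbb Z$, which doubles all periods. Within each half of $\hat K$, the conditions with $n=2$ for $\hat\Psi$ are the conditions with $n=1$ for $\Psi$. The marker prevents (E$_2$) and (J$_2$) from relating the two halves. Condition (O$_2$) relates them only at points that come from constant signals with $v=0$. Such signals are fixed by $G$, so $\Psi_-$ vanishes there and the condition holds.

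The case $n=2$ therefore gives networks on $\frac12\mathbb Z$ that approximate $\hat\Psi$. Read each of their channels as one channel on $\mathbb Z$ and one on $\frac12+\mathbb Z$, and absorb $x\mapsto\hat x$ into the first convolution. This gives the required networks, at the same depth.

**Statement 3.** Let $f\circ r=\varepsilon f$. By Stone–Weierstrass and Lemma 6, $f$ is approximated by a fully connected network $\phi$ on a finite window. Running $\phi$ on both $\tau^kx$ and $r\tau^kx$ turns each of its neurons into a regular pair. The equivariant readout $\frac12(\phi+\varepsilon\,\phi\circ r)$ approximates $f$. □

### A.4 Proof of Corollary 5

*Proof.* **Exact computation.** A local rule $f$ and a network output $\phi$ each take finitely many values. If $\phi$ is close enough to $f$, then $f=\psi(\phi)$ for a function $\psi$ on a finite set, and $\psi$ is odd when the channel is odd. On a finite set, the dense linear spaces given by one hidden layer in Lemma 6 are the whole spaces. So one more hidden layer computes $\psi$ exactly. It remains to count the conditions in Theorems 3 and 4.

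**Irrep networks.** Write a sequence in $P_4$ as $x_0x_1x_2x_3$, and denote complementation by a bar. Every even or odd function on these 256 sequences extends to a local rule, by reading four positions and symmetrizing.

Since $u=|v|$ coordinatewise, $J_2x$ is a DNA sequence exactly when $x$ belongs to one of four families:

$$\mathrm{I}:\ x_0x_1x_0x_1,\qquad \mathrm{II}:\ x_0x_1\bar x_0x_1,\qquad \mathrm{III}:\ x_0x_1x_0\bar x_1,\qquad \mathrm{IV}:\ x_0x_1\bar x_0\bar x_1 .$$

On these families, $rx=\bar x_0\bar x_3\bar x_2\bar x_1$ and $J_2x=\bar x_2\bar x_3\bar x_0\bar x_1$. Each family consists of 8 orbits of $r$, all of size 2.

For even $f$, condition (J$_2$) is invariance under exchanging $x_0$ and $x_2$. This is automatic on I, III and IV, and it reduces the dimension on II from 8 to 4. Condition (E$_2$) reduces the dimension on I from 8 to 4. The codimension is 8.

For odd $f$, condition (O$_2$) is automatic, because $v$ determines $x$. Condition (J$_2$) is invariance under exchanging $x_1$ and $x_3$. It is automatic on I and II, and it reduces the dimension from 8 to 4 on each of III and IV. The codimension is again 8.

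**Type-changing blocks.** Even outputs are unconstrained. The fixed points of $J_2$ form family IV. There, the condition $f\circ\tau^2=-f$ reduces the dimension of the odd functions from 8 to 4.

**Half-integer channels.** Two constant sequences with the same $u$ are equal or related by $r$, and $v$ determines the sequence. So (E$_1$) and (O$_1$) are automatic.

If $x\in P_2$ and $J_1x$ are both DNA sequences, then $u$ is constant. Hence $J_1x=\tau rx$ and $\tau x\in\{x,rx\}$. Since $r$ fixes even channels on $P_2$, the second relation gives $\tau\Psi_+(x)=\Psi_+(x)$. Therefore $\Psi(J_1x)=\tau r\Psi(x)=J_1\Psi(x)$.

**3-mers.** No 3-mer is its own reverse complement. So again $u=|v|$, and $v$ determines the sequence. On $P_2$, the value $u(0)$ determines the sequence up to $r$. This gives (E$_2$) and (O$_2$).

If $x\in P_4$ and $J_2x$ both encode DNA sequences, then $u$ has period 2. The 3-mer $x_1x_2x_3$ must then equal $x_3x_0x_1$ or its reverse complement $\bar x_1\bar x_0\bar x_3$. The second option is impossible, since $x_1\neq\bar x_1$. The first gives $x\in P_2$, where $J_2=r$. Thus (J$_2$) is automatic as well. □
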